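# Monotone functions on ordered spaces: when is the sample DIP consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_r$-DIP of a function is its $L_r(P)$-distance to the monotone functions. On the real line its sample version is known to be strongly consistent. We determine all Borel partial orders on Polish spaces for which this holds for every distribution and every function in $L_r$, $1\le r\le\infty$. For a closed order, the condition is that every family of mutually incomparable two-point chains be countable. For the coordinatewise order of $\mathbb R^d$ this means $d\le2$. When the condition fails, no estimator of the $L_\infty$-DIP is consistent for all distributions. When these families have bounded size, as on the line, and the function is bounded, we obtain a distribution-free rate ($r<\infty$) and a central limit theorem ($1<r<\infty$) for the $r$th power of the DIP. Regression is treated with moment conditions in place of density and smoothness assumptions.

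*Keywords:* Monotone functions; Partial orders; $L_r$-DIP; Induced matchings; Consistency; Nonparametric regression

## 1. Introduction

Monotonicity is one of the few modelling assumptions that need nothing more than an order on the explanatory variable. For this reason inference under order restrictions has long been developed on partially ordered sets [1]. It is natural to ask, in the same generality, whether a sample reveals how far a function is from being monotone.

Cuesta-Albertos, Domínguez-Menchero and Matrán [5] answered this question on the line. They called the $L_r(P)$-distance to the monotone functions the $L_r$-DIP, and proved that its sample version is strongly consistent for every $P$ and every function in $L_r(P)$ [5, Theorems 3.1.4 and 3.2.3]. The associated best approximations were studied further in [6].

In several variables, the consistency results that we know restrict the design. This is the case for isotonic regression in [10], and for [11], where the size of antichains is controlled. Uniform laws of large numbers over upper sets [18] also need restrictions: they fail in the plane for the uniform distribution on a decreasing segment. Finite orders have been studied in property testing [3, 8]. There the distance of an indicator to monotonicity is a matching number, and the limit of matching numbers in sampled graphs was found by Hladký, Hu and Piguet [12]. That limit ignores null sets of *pairs*, whereas the DIP ignores only null sets of *points*.

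Our main result, Theorem 3.3.3, gives the exact range of validity of the theorem of [5] among Borel orders on Polish spaces. The only obstruction is a family of mutually incomparable two-point chains, indexed in a Borel way by $[0,1]$. In particular, the theorem holds in the plane with no assumption on $P$, and it fails in $\mathbb R^3$. Whenever the obstruction is present, the $L_\infty$-DIP has no universally consistent estimator at all. For finite $r$ and closed orders, a modified estimator is always consistent (Proposition 3.3.5).

We also sharpen [5] on the line itself. For bounded functions, and orders in which such families have bounded size, Theorem 3.4.3 gives a distribution-free rate for finite $r$ and asymptotic normality for $1<r<\infty$.

Section 4 deals with regression. The kernel results in [5, Corollary 4.3 and Theorem 4.7] require a continuous design density and, for $r=\infty$, bounded second derivatives. Using histograms, Theorem 4.2 requires only $E|Y|<\infty$ for $r=1$. For $r>1$ it suffices that $E|Y|\log^+|Y|<\infty$ and, if $r$ is finite, that the regression function belong to $L_r$. Theorem 4.3 shows that a first moment is not enough when $r>1$. Auxiliary and quoted results are collected in the Appendix.

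**Remark.** Throughout, "monotone" means order preserving. Functions are real valued and Borel unless otherwise stated, and statistics may be universally measurable.

## 2. Distances to monotonicity on an ordered space

Let $S$ be a Polish space with a partial order $\preceq$ whose graph $O=\{(x,y):x\preceq y\}$ is Borel. The order is *closed* if $O$ is closed. We write $\uparrow\! F$ and $\downarrow\! F$ for the upper and lower sets generated by $F$.

Let $X_1,X_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical law of the first $n$. The norms of $L_r(P)$ and $L_r(P_n)$ are $\|\cdot\|_r$ and $\|\cdot\|_{r,n}$. We put $Qf=\int f\,dQ$ and $Q[f;A]=\int_Af\,dQ$.

Let $C(P)$ be the cone of functions that are monotone on some Borel set of probability one. Let $C^*(P)$ be the cone of functions $G$ with $G(x)\le G(y)$ for $P\otimes P$-almost every $(x,y)\in O$. Then $C(P)\subset C^*(P)$. Define
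$$D_r(P,H)=\inf_{G\in C(P)}\|H-G\|_r,\qquad D_r^*(P,H)=\inf_{G\in C^*(P)}\|H-G\|_r .$$
The first quantity is the $L_r$-DIP, and $D_r(P_n,H)$ is the sample DIP. Two properties are immediate.

(i) Both quantities are 1-Lipschitz in $H$ for $\|\cdot\|_r$.

(ii) Both cones are stable under clipping to an interval. If $H$ takes its values in a closed interval, $G$ may be restricted to that interval.

A bounded monotone function on a subset of $\mathbb R$ has a monotone extension to $\mathbb R$. So, by (ii), $D_r$ is the DIP of [5] when $S=\mathbb R$ and $H\in L_r(P)$.

By a *matching* (an induced matching, in graph terminology) we mean a family of pairs $(x_t,y_t)$, with $x_t\ne y_t$, such that
$$x_s\preceq y_t\iff s=t.$$
By transitivity, points with different indices are incomparable. A matching is *diffuse* if its index set is $[0,1]$ and $t\mapsto(x_t,y_t)$ is Borel. For closed orders, a diffuse matching exists if and only if an uncountable one does (Lemma A.1). Let $\kappa$ be the supremum of the sizes of the finite matchings.

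The following closed orders show the possibilities.

(1) On the line, $\kappa=1$. The same holds for the order "$x=y$ or $x+1\le y$", although it has uncountable antichains.

(2) In $\mathbb R^2$, ordered coordinatewise, the pairs $((j,-j),(j+\frac12,-j))$, $j\in\mathbb N$, show that $\kappa=\infty$. However, *every matching is countable*. Indeed, let $(x,y)$ and $(x',y')$ be two of its pairs. There are coordinates $i,j$ with $x_i>y_i'$ and $x_j'>y_j$. They differ, since otherwise $x_i>y_i'\ge x_i'>y_i\ge x_i$. Thus on each axis the intervals $[x_i,y_i]$ of the different pairs are disjoint. Every pair has a nondegenerate interval on some axis, so there are only countably many pairs.

(3) In $\mathbb R^3$, the pairs $((t,-t,0),(t,-t,1))$ form a diffuse matching. Adding zero coordinates gives one in every higher dimension.

## 3. Consistency of the sample $L_r$-DIP, $1\le r\le\infty$

We first show that, for any Borel order, the sample DIP converges to $D_r^*$. We then decide when this is the right limit.

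### 3.1. The case $1\le r<\infty$

For $r=1$ and indicator functions, the limit can be obtained from the theory of [12]. Our argument averages the sample solutions and uses the orthogonality of Hoeffding's projections.

**Lemma 3.1.1.** *If $|H|\le M$, then $D_r^*(P,H)^r\le\sup_nE\,D_r(P_n,H)^r$.*

**Proof.** For $n\ge2$ and $x\in S^n$, let $v(x)\in[-M,M]^n$ minimize
$$\frac1n\sum_{i=1}^n\Big(|H(x_i)-v_i|^r+\frac{v_i^2}{n}\Big)$$
subject to $v_i\le v_j$ whenever $x_i\preceq x_j$. The minimizer is unique, hence equivariant under permutations. For each of the finitely many systems of constraints it is continuous in $(H(x_i))_i$, so $v$ is Borel. Put $V=v_1(X_1,\dots,X_n)$ and
$$g_n(x)=Ev_1(x,X_2,\dots,X_n),\qquad e_n(x,y)=Ev_1(x,y,X_3,\dots,X_n)-g_n(x).$$
Jensen's inequality and exchangeability give
$$P|H-g_n|^r\le E|H(X_1)-V|^r\le E\,D_r(P_n,H)^r+M^2/n. \tag{1}$$

Given $X_1$, the variables
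$$e_n(X_1,X_j)=E(V\mid X_1,X_j)-E(V\mid X_1),\qquad 2\le j\le n,$$
are independent and centred. Hence they are orthogonal. Moreover $E[Ve_n(X_1,X_j)]=\|e_n\|^2$, where the norm is that of $L_2(P\otimes P)$. Bessel's inequality yields $(n-1)\|e_n\|^2\le M^2$.

If $x\preceq y$, then $v_1(x,y,\cdot)\le v_2(x,y,\cdot)=v_1(y,x,\cdot)$, and so $g_n(x)-g_n(y)\le e_n(y,x)-e_n(x,y)$. Therefore, for every Borel $B\subset O$,
$$\int_B\big(g_n(x)-g_n(y)\big)\,d(P\otimes P)\le \frac{2M}{\sqrt{n-1}}.$$
Let $g$ be a weak limit in $L_{2r}(P)$ of a subsequence of $(g_n)$. The left side is a continuous linear functional of $g_n$, so it is nonpositive at $g$ for every $B$. Thus $g\in C^*(P)$. The result follows from (1) and the weak lower semicontinuity of $\|\cdot\|_r$. □

**Proposition 3.1.2.** *If $H\in L_r(P)$, then $D_r(P_n,H)\to D_r^*(P,H)$ a.s.*

**Proof.** Each $G\in C^*(P)$ is a.s. monotone on $\{X_1,X_2,\dots\}$, so $D_r(P_n,H)\le\|H-G\|_{r,n}$. The strong law, applied along a minimizing sequence, gives $\limsup D_r(P_n,H)\le D_r^*(P,H)$ a.s.

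Suppose that $H$ is bounded. Cut the sample into consecutive blocks of size $k$, with empirical laws $P^{(1)},P^{(2)},\dots$. A function that is monotone on the sample is monotone on each block, whence
$$nD_r(P_n,H)^r\ge k\sum_{b\le n/k}D_r(P^{(b)},H)^r.$$
So $\liminf D_r(P_n,H)^r\ge E\,D_r(P_k,H)^r$ a.s. for every $k$, and Lemma 3.1.1 settles this case.

In general, let $H_k$ be $H$ clipped to $[-k,k]$. By (i) and the strong law,
$$\limsup_n|D_r(P_n,H)-D_r^*(P,H)|\le2\|H-H_k\|_r\quad\text{a.s.}$$
Now let $k\to\infty$. □

For $1<r<\infty$, the closed convex set $C^*(P)\cap L_r(P)$ contains a unique best approximation $h$ to $H$.

**Corollary 3.1.3.** *Let $1<r<\infty$ and $H\in L_r(P)$. If $h_n$ is the best monotone approximation to $H$ in $L_r(P_n)$, then $\|h_n-h\|_{r,n}\to0$ a.s.*

**Proof.** Almost surely,
$$\|H-h_n\|_{r,n}\le\|H-\tfrac12(h_n+h)\|_{r,n}\le\|H-h\|_{r,n},$$
and both ends tend to $D_r^*(P,H)$. If this limit is zero, use the triangle inequality. Otherwise use Clarkson's inequalities, whose constants do not depend on the measure. □

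### 3.2. The case $r=\infty$

Here $H$ need not be bounded, and the value $+\infty$ is allowed for the DIP. Put
$$\delta(P,H)=\tfrac12\big\|(H(x)-H(y))^+I_O(x,y)\big\|_{L_\infty(P\otimes P)}.$$

**Proposition 3.2.1.** *For every $H$, $D_\infty(P_n,H)\to D_\infty^*(P,H)=\delta(P,H)$ a.s.*

**Proof.** The triangle inequality gives $\delta\le D_\infty^*\le D_\infty$ for any law. On the sample, the function
$$y\mapsto\max\{H(X_i):i\le n,\ X_i\preceq y\}-\delta(P_n,H)$$
is monotone and lies within $\delta(P_n,H)$ of $H$. Hence $D_\infty(P_n,H)=\delta(P_n,H)$. This quantity is a.s. at most $\delta=\delta(P,H)$. It converges to $\delta$, as the independent pairs $(X_{2i-1},X_{2i})$ show.

It remains to prove $D_\infty^*(P,H)\le\delta$ when $\delta<\infty$. With $H_k$ as above, $D_k(P_n,H_k)\le\delta(P_n,H_k)\le\delta$ a.s. Lemma 3.1.1, with $r=k$, provides $u_k$ such that
$$H_k+u_k\in C^*(P),\qquad\|u_k\|_k\le\delta+1/k.$$
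Let $u$ be a weak subsequential limit in $L_2(P)$. Closed balls of $L_s(P)$, $2\le s<\infty$, are convex and closed in $L_2(P)$. Hence $\|u\|_s\le\delta$ for all such $s$, and $\|u\|_\infty\le\delta$.

If $H(x)$ and $H(y)$ are bounded on the Borel set $B\subset O$, then for large $k$
$$\int_B\big[(H+u_k)(x)-(H+u_k)(y)\big]\,d(P\otimes P)\le0 .$$
Passing to the limit shows that $H+u\in C^*(P)$. □

### 3.3. The orders for which consistency holds

**Lemma 3.3.1.** *If there is no diffuse matching, then $C^*(P)=C(P)$ for every $P$.*

**Proof.** Suppose that $G\in C^*(P)\setminus C(P)$. For rational $q$, the set
$$V_q=\{(x,y)\in O:\ G(x)>q>G(y)\}$$
is $P\otimes P$-null. If each $V_q$ were contained in $(N_q\times S)\cup(S\times N_q)$ with $P(N_q)=0$, then $G$ would be monotone outside $\bigcup_qN_q$. So Theorem A.2 gives a rational $q$ and a law $\pi$, with both marginals equal to $P$, such that $\pi(V_q)>0$.

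Choose a Borel map $t\mapsto(x_t,y_t)\in V_q$ that carries Lebesgue measure on $[0,1]$ to $\pi(\cdot\mid V_q)$. For independent uniform $s$ and $t$, the law of $(x_s,y_t)$ is at most $\pi(V_q)^{-2}P\otimes P$. Since $x_s\preceq y_t$ implies $(x_s,y_t)\in V_q$, the set $\{(s,t):x_s\preceq y_t\}$ is Lebesgue null.

By Theorem A.3 there is a nonempty perfect set $K$ with $x_s\not\preceq y_t$ for all distinct $s,t\in K$. As $K$ is Borel isomorphic to $[0,1]$, we obtain a diffuse matching. □

For the converse we imitate a continuous law by a random discrete one, a device familiar from impossibility results such as [7].

**Lemma 3.3.2.** *If there is a diffuse matching, then there is a Borel indicator $H$ with the following properties.*

(a) *For some law $Q$ and all $r\in[1,\infty]$, $D_r(Q,H)=\frac12$, while $D_r(Q_n,H)=0$ a.s. for all $n$.*

(b) *No sequence of statistics $T_n(X_1,\dots,X_n)$ converges in probability to $D_\infty(P,H)$ for every $P$.*

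**Proof.** Let $H$ be the indicator of $\{x_t:t\in[0,1]\}$, which is Borel by the Lusin–Souslin theorem [14]. Let $Q$ choose $t$ uniformly, and then $x_t$ or $y_t$ with equal probabilities.

(a) If $G\in C(Q)$, then $G(x_t)\le G(y_t)$ for almost every $t$. For these $t$ we have $|1-G(x_t)|+|G(y_t)|\ge1$. Thus $D_r(Q,H)\ge\frac12$, and the constant $\frac12$ attains this value. The sample points a.s. have distinct indices. They therefore form an antichain, on which every function is monotone.

(b) Suppose that $(T_n)$ exists. Starting from $\varepsilon_0=1$ and $n_0=0$, we construct numbers $\varepsilon_j>0$, integers $n_j$ and finitely supported laws $R_j$. The support points of all the $R_j$ will be points of the matching with pairwise distinct indices. Write
$$\sigma_j=\sum_{1\le i\le j}(\varepsilon_{i-1}-\varepsilon_i)R_i .$$

At step $j$, the law $\sigma_{j-1}+\varepsilon_{j-1}Q$ dominates $Q$, so under it the $L_\infty$-DIP of $H$ is $\frac12$. Choose $n_j>n_{j-1}$ such that, under this law, the event $E_j=\{T_{n_j}>\frac14\}$ has probability greater than $\frac34$.

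Replace $Q$ by the empirical law of $N$ draws from $Q$. By Lemma A.4, for large $N$ the probability of $E_j$, averaged over these draws, still exceeds $\frac34$. The draws a.s. have distinct indices that have not been used before. So there is an admissible realization $R_j$ such that $E_j$ has probability greater than $\frac34$ under $\sigma_{j-1}+\varepsilon_{j-1}R_j$. Set $\varepsilon_j=\varepsilon_{j-1}/(4n_j)$.

The law $P=\sum_{i\ge1}(\varepsilon_{i-1}-\varepsilon_i)R_i$ is carried by a countable antichain, so $D_\infty(P,H)=0$. Its total variation distance from
$$\sigma_{j-1}+\varepsilon_{j-1}R_j=\sigma_j+\varepsilon_jR_j$$
is at most $\varepsilon_j$. Under $P$, each $E_j$ therefore has probability greater than $\frac34-n_j\varepsilon_j\ge\frac12$. This is a contradiction. □

**Theorem 3.3.3** (Consistency of the $L_r$-DIP). *For a Borel partial order on a Polish space, the following are equivalent.*

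(a) *There is no diffuse matching.*

(b) *$C^*(P)=C(P)$ for every $P$.*

(c) *For every $P$ and every $r\in[1,\infty]$, $D_r(P_n,H)\to D_r(P,H)$ a.s. Here $H$ is any function in $L_r(P)$ if $r<\infty$, and any Borel function if $r=\infty$.*

(d) *For some $r\in[1,\infty]$, $D_r(P_n,H)\to D_r(P,H)$ in probability for every $P$ and every Borel indicator $H$.*

(e) *For every Borel indicator $H$, some sequence of statistics converges in probability to $D_\infty(P,H)$ for every $P$.*

*If the order is closed, these conditions hold if and only if every matching is countable.*

**Proof.** Lemma 3.3.1 gives (a)⇒(b). Propositions 3.1.2 and 3.2.1 give (b)⇒(c). Clearly (c) implies (d) and (e), and each of these implies (a) by Lemma 3.3.2. The last assertion follows from Lemma A.1. □

The examples of Section 2 now give the Euclidean case.

**Corollary 3.3.4.** *For the coordinatewise order of $\mathbb R^d$, each of* (b)–(e) *holds if and only if $d\le2$.*

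The choice $r=\infty$ in (e) is essential. To see this, fix a countable base of $S$. Enumerate as $g_1=0,g_2,\dots$ the functions $q_0+\sum_{i=1}^kq_iI_{\uparrow W_i}$, where the $q_i$ are rational, $q_1,\dots,q_k\ge0$, and each $W_i$ is a finite union of basic open sets. These functions are monotone. They are universally measurable, because the sets $\uparrow\! W_i$ are analytic. Put
$$\tilde D_{r,n}(H)=\min\{\|H-g_l\|_{r,n}:\ l\le n,\ \sup|g_l|\le\log n\}.$$

**Proposition 3.3.5.** *If the order is closed, $1\le r<\infty$ and $H\in L_r(P)$, then $\tilde D_{r,n}(H)\to D_r(P,H)$ a.s.*

**Proof.** Each $g_l$ agrees $P$-a.s. with a member of $C(P)$. We claim that the $g_l$ are dense in $C(P)\cap L_r(P)$. Let $G$ belong to this set and be monotone on $S_0$, where $P(S_0)=1$. After clipping and rounding $G$, it suffices to approximate the indicator of a set $A=S_0\cap\{G>q\}$.

Take compact sets $K\subset A$ and $L\subset S_0\setminus A$ with $P(K\cup L)>1-\varepsilon$. The set $\downarrow\! L$ is closed and misses $K$. So $K$ is covered by a finite union $W$ of basic open sets that miss $\downarrow\! L$. Then $K\subset{\uparrow\! W}\subset S\setminus L$, which proves the claim.

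For bounded $H$, Hoeffding's inequality and the Borel–Cantelli lemma show that $(P_n-P)|H-g_l|^r\to0$ a.s., uniformly over the indices $l$ allowed at stage $n$. With the claim, this proves the result for bounded $H$. Since $\tilde D_{r,n}$ is 1-Lipschitz for $\|\cdot\|_{r,n}$, the general case follows by clipping, as in Proposition 3.1.2. □

### 3.4. The case of bounded matchings

In this subsection $1\le\kappa<\infty$, $1\le r<\infty$ and $0\le H\le1$. Let $\phi$ be the right derivative of $u\mapsto|u|^r$, and put $\psi_t=\phi(t-H)$ for $t\in\mathbb R$.

Part (a) of the next lemma is the level set description of isotonic regression (see [13]). Part (b) rests on the relation between induced matchings and Vapnik–Chervonenkis (VC) dimension observed in [17].

**Lemma 3.4.1.** *Let $S$ be finite.*

(a) *For a law $Q$, there is a smallest upper set $U_t$ minimizing $Q[\psi_t;U]$. These sets decrease with $t$, and*
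$$D_r(Q,H)^r=QH^r+\int_0^1Q[\psi_t;U_t]\,dt.$$

(b) *For each $t$ there is a class $\mathcal U_t$ of upper sets, of VC dimension at most $2\kappa$, which contains a minimizer of $Q[\psi_t;U]$ for every $Q$.*

**Proof.** (a) By additivity, the minimizers are closed under unions and intersections, so $U_t$ exists. Comparing $U_s$ with $U_s\cup U$ and $U_s\cap U$ gives, for every upper set $U$,
$$Q[\psi_s;U\setminus U_s]\ge0\ge Q[\psi_s;U_s\setminus U]. \tag{2}$$
If $s<t$, then $\psi_s\le\psi_t$, so $Q[\psi_t;U_t\setminus U_s]\ge0$. Hence $U_t\cap U_s$ is also a minimizer at level $t$, and $U_t\subset U_s$.

For $0\le G\le1$ we have
$$|H-G|^r=H^r+\int_0^1\psi_tI_{\{G>t\}}\,dt .$$
A monotone $[0,1]$-valued function on the support of $Q$ extends to one on $S$, so the inequality "$\ge$" follows. The choice $G=\int_0^1I_{U_t}\,dt$ gives equality.

(b) Put $A=\{H>t\}$ and $B=\{H\le t\}$, so that $\psi_t<0$ on $A$ and $\psi_t\ge0$ on $B$. Let $\mathcal U_t$ consist of the upper sets $U$ such that
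$$B\cap U=B\cap{\uparrow\! F},\qquad A\setminus U=A\cap{\downarrow\! F'}$$
for some $F\subset A$ and $F'\subset B$. Given any upper set $U$, put $U'={\uparrow}(A\cap U)$ and $U''=S\setminus{\downarrow}(B\setminus U')$. Then $A\cap U''\supset A\cap U$ and $B\cap U''=B\cap U'\subset B\cap U$. So $U''\in\mathcal U_t$ and $\psi_tI_{U''}\le\psi_tI_U$.

Suppose that $\mathcal U_t$ shatters $\{y_1,\dots,y_k\}\subset B$. Picking out each singleton, we find $x_i\in A$ with $x_i\preceq y_j$ if and only if $i=j$. Thus $k\le\kappa$. The dual argument applies to $A$. □

**Proposition 3.4.2.** *Let $b_n=D_r(P,H)^r-E\,D_r(P_n,H)^r$. Then $b_n\le c\sqrt{\kappa/n}$, with $c$ absolute. If $r>1$, then also*
$$b_n\le c(r,\kappa)\,n^{-(1+\beta)/2}\log(2n),\qquad\beta=\frac1{2\max(r,2)}.$$

**Proof.** It suffices to treat finitely supported laws. Indeed, we may then apply the bounds to the empirical law of $N$ draws from $P$, take expectations, and let $N\to\infty$ using Theorem 3.3.3 and Lemma A.4. So assume that $S$ is finite.

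Let $U_t$ be the sets of Lemma 3.4.1(a) for $P$. Let $\hat U_t\in\mathcal U_t$ be the first minimizer for $P_n$ in a fixed enumeration of the subsets of $S$. Put
$$F_t=\hat U_t\triangle U_t,\qquad f_t=\psi_t(I_{\hat U_t}-I_{U_t})=w_tI_{F_t},\qquad w_t=\psi_t(1-2I_{U_t}).$$
Then $Pf_t\ge0\ge P_nf_t$, and
$$b_n=\int_0^1E(-P_nf_t)\,dt\le\int_0^1E(P-P_n)f_t\,dt. \tag{3}$$
The set $F_t$ ranges over a nonrandom class of VC dimension at most $2\kappa$. The function $w_t$ is nonrandom and bounded by $r\max(t,1-t)^{r-1}$, whose integral over $[0,1]$ is at most 2. Lemma A.5(a) gives the first bound. It also gives
$$E\,Pf_t\le cr\sqrt{\kappa/n}. \tag{4}$$

Now let $r>1$, $\gamma=\max(1,r-1)$ and $0<\eta\le1$. There is $a=a(r)>0$ such that $\phi(u+\eta)-\phi(u)\ge a\eta^\gamma$ whenever $u,u+\eta\in[-2,2]$. For an upper set $U$ and $t\in[0,1]$, (2) yields
$$P[\psi_t;U\setminus U_t]=P[\psi_t;(U\cap U_{t-\eta})\setminus U_t]+P[\psi_t;U\setminus U_{t-\eta}]\ge a\eta^\gamma P(U\setminus U_{t-\eta}),$$
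$$P[\psi_t;U_t\setminus U]=P[\psi_t;U_t\setminus(U\cup U_{t+\eta})]+P[\psi_t;U_{t+\eta}\setminus U]\le-a\eta^\gamma P(U_{t+\eta}\setminus U).$$
Taking $U=\hat U_t$ and subtracting, we obtain
$$P(F_t)\le P(U_{t-\eta}\setminus U_{t+\eta})+\frac{Pf_t}{a\eta^\gamma}.$$
A given point belongs to $U_{t-\eta}\setminus U_{t+\eta}$ only for $t$ in an interval of length at most $2\eta$. So (4), with $\eta=n^{-\beta}$, gives
$$\int_0^1E\,P(F_t)\,dt\le c(r,\kappa)n^{-\beta}.$$
By (3) and Lemma A.5(b), for $0<\theta\le1$,
$$b_n\le c(r,\kappa)\Big(\theta n^{-\beta}+\frac{\log(2n)}{\theta n}\Big).$$
Take $\theta=n^{(\beta-1)/2}$. □

**Theorem 3.4.3** (Rate and limit law). *Let $1\le\kappa<\infty$ and $0\le H\le1$, and let $P$ be arbitrary.*

(a) *For $1\le r<\infty$, with an absolute constant $c$,*
$$E\big|D_r(P_n,H)^r-D_r(P,H)^r\big|\le c\sqrt{\kappa/n}.$$
*For $r=1$, the supremum of the left side over $P$ and $H$ is at least $\frac14\min(1,\sqrt{\kappa/n})$.*

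(b) *For $1<r<\infty$, if $h$ is the best monotone approximation to $H$ in $L_r(P)$, then*
$$\sqrt n\big(D_r(P_n,H)^r-D_r(P,H)^r\big)\to N\big(0,\operatorname{Var}_P|H-h|^r\big)$$
*in distribution. The variance may be zero.*

**Proof.** For $G\in C(P)$ with $0\le G\le1$, the variable
$$\Delta_n=P_n|H-G|^r-D_r(P_n,H)^r$$
is a.s. nonnegative, with mean $b_n+P|H-G|^r-D_r(P,H)^r$. Letting $G$ approach optimality shows that the left side in (a) is at most $b_n+1/(2\sqrt n)$. For $r>1$ and $G=h$ we get $E\sqrt n\,\Delta_n=\sqrt n\,b_n\to0$. So (b) follows from the central limit theorem for $P_n|H-h|^r$.

For the lower bound, take a matching of size $k=\min(\kappa,n)$. Let $P$ be uniform on its $2k$ points, and let $H$ be the indicator of $\{x_1,\dots,x_k\}$. With $W_j=nP_n\{x_j\}-nP_n\{y_j\}$,
$$D_1(P,H)-D_1(P_n,H)=\frac1{2n}\sum_{j=1}^k|W_j| .$$
We have $EW_j^2=n/k$ and $EW_j^4\le4(n/k)^2$. Hölder's inequality gives $E|W_j|\ge\frac12\sqrt{n/k}$, which proves the bound. □

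## 4. Estimation of the $L_r$-DIP in nonparametric regression

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X$ has law $P$ and $E|Y|<\infty$. Put $m(x)=E(Y\mid X=x)$. Following [5, Theorem 4.1], we look for an estimate of $m$ that converges in the empirical norm. We use a truncated partitioning estimate of a standard kind (see [9]).

Let $\Pi_j$ be the partition generated by the first $j$ basic open sets. Fix numbers $p_n\to0$ with $p_n\ge1/\log n$ for $n\ge2$, and integers $j_n\to\infty$ with $2^{j_n}p_n\to0$. Let $Y^{[n]}$ be $Y$ clipped to $[-n^{1/4},n^{1/4}]$, and put
$$\nu_n(A)=\frac1n\sum_{i\le n}Y_i^{[n]}I_A(X_i).$$
On each cell $A\in\Pi_{j_n}$, define $m_n=\nu_n(A)/P_n(A)$ if $P_n(A)\ge p_n$, and $m_n=0$ otherwise. For $r>1$ we need the tail condition
$$\tau_n:=E\big[|Y|;\,|Y|>n^{1/4}\big]=o(p_n). \tag{T}$$
It holds whenever $E|Y|\log^+|Y|<\infty$. More generally, let $\Psi$ be a prescribed function with $\Psi(y)/y\uparrow\infty$. Then $E\Psi(|Y|)<\infty$ implies (T), provided we choose $p_n\ge n^{1/4}/\Psi(n^{1/4})$.

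**Lemma 4.1.** (a) *Suppose that $r=1$, or that $1<r<\infty$, $m\in L_r(P)$ and* (T) *holds. Then $\|m_n-m\|_{r,n}\to0$ a.s.*

(b) *Under* (T), *$\max m_n^+\to\|m^+\|_\infty\in[0,\infty]$ a.s.*

**Proof.** By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for all large $n$ and all $A\in\Pi_{j_n}$,
$$|\nu_n(A)-E\nu_n(A)|\le n^{-1/5},\qquad|P_n(A)-P(A)|\le n^{-1/5}. \tag{5}$$
We work on this event. Let $K_n$ be the union of the cells with $P_n(A)\ge p_n$. Eventually these cells have $P(A)\ge p_n/2$. Also $P(S\setminus K_n)\le2^{j_n+1}p_n\to0$ and $\sup|m_n|=O(\log n)$.

Let $\bar m_n$ and $\tilde m_n$ be the conditional means of $Y$ and $Y^{[n]}$ on the cells of $\Pi_{j_n}$. Then
$$\sup_{K_n}|m_n-\tilde m_n|=O(n^{-1/5}p_n^{-2}),\qquad\|\tilde m_n-\bar m_n\|_1\le\tau_n,\qquad\sup_{K_n}|\tilde m_n-\bar m_n|\le\frac{2\tau_n}{p_n}. \tag{6}$$

(a) By martingale convergence, $\bar m_n\to m$ in $L_r(P)$. Under either hypothesis, (6) then gives
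$$\|m_n-m\|_r\le\|(m_n-\bar m_n)I_{K_n}\|_r+\|\bar m_n-m\|_r+\|mI_{S\setminus K_n}\|_r\to0 .$$
Fix $J$, and let $s$ be the conditional mean of $m$ on the cells of $\Pi_J$. Once $j_n\ge J$, (5) shows that
$$(P_n-P)|m_n-s|^r=O(2^{j_n}n^{-1/5}\log^rn)\to0 .$$
With the strong law for $|s-m|^r$, this gives $\limsup\|m_n-m\|_{r,n}\le2\|s-m\|_r$. Let $J\to\infty$.

(b) On $K_n$ we eventually have $\bar m_n\le\|m^+\|_\infty$. So (6) and (T) give $\limsup\max m_n^+\le\|m^+\|_\infty$. Conversely, if $0\le a<\|m^+\|_\infty$, then $P(m>a)>0$. Since $m_n\to m$ in $L_1(P)$, we must have $\max m_n>a$ eventually. □

For $r=\infty$ we apply the same construction on $S^2$ to the paired observations
$$X_i'=(X_{2i-1},X_{2i}),\qquad Y_i'=\tfrac12(Y_{2i-1}-Y_{2i})I_O(X_i').$$
Let $m_k'$ be the estimate based on the first $k$ pairs.

**Theorem 4.2** (Consistency in regression). *Let $E|Y|<\infty$. If $r>1$, assume* (T). *If $1<r<\infty$, assume also that $m\in L_r(P)$.*

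(a) *If there is no diffuse matching, in particular on $\mathbb R$ and $\mathbb R^2$, then almost surely*
$$D_r(P_n,m_n)\to D_r(P,m)\quad(r<\infty),\qquad\max\,(m'_{\lfloor n/2\rfloor})^+\to D_\infty(P,m)\quad(r=\infty).$$

(b) *If the order is closed, in particular on every $\mathbb R^d$, and $r<\infty$, then $\tilde D_{r,n}(m_n)\to D_r(P,m)$ a.s.*

**Proof.** Let $r<\infty$. Replacing $m_n$ by $m$ changes either statistic by at most $\|m_n-m\|_{r,n}$. Apply Lemma 4.1(a), together with Theorem 3.3.3 or Proposition 3.3.5.

Let $r=\infty$. The paired observations have regression function $\frac12(m(x)-m(y))I_O(x,y)$. They satisfy (T), since $|Y_1'|\le\max(|Y_1|,|Y_2|)$. By Lemma 4.1(b), the statistic converges a.s. to $\delta(P,m)$. This equals $D_\infty(P,m)$ by Proposition 3.2.1 and Lemma 3.3.1. □

By Lemma 3.3.2(b), no estimator extends part (b) to $r=\infty$, even when $Y=H(X)$ is an indicator. The next result shows that (T) cannot simply be dropped.

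**Theorem 4.3.** *Let $S=\mathbb R$ and $1<r\le\infty$. No sequence of statistics converges in probability to $D_r(P,m)$ for all models with $E|Y|<\infty$ and bounded $m$.*

**Proof.** Suppose that $(T_n)$ does. Let $P\{j\}=2^{-j}$ for $j\ge1$, and put $a_j=2^{j/r}$, with $1/\infty=0$. We choose $1=j_1<j_2<\cdots$ and $n_1<n_2<\cdots$ inductively, and set $\varepsilon_k=1/(8n_k)$.

In the final model, $Y=0$ unless $X$ is one of the $j_k$. Given $X=j_k$, the response is $a_{j_k}$ with probability $1-\varepsilon_k$, and $-a_{j_k}(1-\varepsilon_k)/\varepsilon_k$ otherwise. Thus $m=0$ and $E|Y|\le2\sum_j2^{-j}a_j<\infty$.

At step $k$, consider the auxiliary model that agrees with the final one on $\{X<j_k\}$, has $Y=a_{j_k}$ on $\{X=j_k\}$, and has $Y=0$ on $\{X>j_k\}$. A monotone function is either at most $a_{j_k}/2$ at $j_k$, or at least $a_{j_k}/2$ beyond $j_k$. Both sets have mass $2^{-j_k}$, so the DIP of this model is at least $\frac12$. Choose $n_k$ such that, under it, $T_{n_k}>\frac14$ with probability greater than $\frac34$. Then choose $j_{k+1}$ with $P[j_{k+1},\infty)\le\varepsilon_k$.

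The final model is within $2\varepsilon_k$ of the $k$th auxiliary model in total variation. Under the final model, therefore, $T_{n_k}>\frac14$ with probability greater than $\frac12$ for every $k$. But its DIP is zero. □

## Appendix

The first result is proved by the usual Cantor scheme (see [14]).

**Lemma A.1.** *A closed order that has an uncountable matching has a diffuse one.*

**Proof.** Regard the matching as a set $F\subset S^2$, and fix a complete metric. Passing to an uncountable subset, we may assume that the two points of each pair are at distance at least some $\varepsilon>0$. Discarding countably many pairs, we may assume that $F$ has no isolated point.

Distinct members of $F$ are related by the open symmetric relation
$$\Gamma=\{((x,y),(x',y')):\ x\not\preceq y',\ x'\not\preceq y\}.$$
Hence every closed ball centred in $F$ contains two disjoint closed balls centred in $F$, of at most half the radius, whose product lies in $\Gamma$. Iterating gives a continuous injection of $\{0,1\}^{\mathbb N}$ into $\overline F$ whose distinct values are related by $\Gamma$. The set $\overline F$ lies in $O$ and avoids the diagonal, so these values form a matching. Finally, $\{0,1\}^{\mathbb N}$ is Borel isomorphic to $[0,1]$. □

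**Theorem A.2** (Kellerer [15]; see also [2]). *Let $V\subset S^2$ be Borel. If $\pi(V)=0$ for every law $\pi$ with both marginals equal to $P$, then $V\subset(N\times S)\cup(S\times N)$ for some Borel set $N$ with $P(N)=0$.*

**Theorem A.3** (Mycielski [16]). *If $R\subset[0,1]^2$ is Lebesgue null, there is a nonempty perfect set $K\subset[0,1]$ such that $(s,t)\notin R$ for all distinct $s,t\in K$.*

**Lemma A.4.** *Let $R$ be the empirical law of $N$ independent draws from $Q$, and let $\sigma$ be a fixed measure of mass $1-\varepsilon$, where $0<\varepsilon\le1$. The unconditional law of an $n$-sample from $\sigma+\varepsilon R$ is within $n^2/N$ of $(\sigma+\varepsilon Q)^{\otimes n}$ in total variation.*

**Proof.** Whenever one of the $N$ draws is selected again, replace it by a fresh draw from $Q$. The result is a sample from $\sigma+\varepsilon Q$, and a replacement occurs with probability at most $n^2/N$. □

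**Lemma A.5.** *Let $\mathcal F$ be a class of subsets of a finite set, of VC dimension at most $v$, where $v\ge1$. Let $|w|\le M$ and $0<\theta\le1$. With an absolute constant $c$,*

(a) $E\max_{F\in\mathcal F}|(P_n-P)[w;F]|\le cM\sqrt{v/n}$,

(b) $E\max_{F\in\mathcal F}\big(|(P_n-P)[w;F]|-\theta MP(F)\big)\le cMv\log(2n)/(\theta n)$.

**Proof.** Write $w=\int_0^M(I_{\{w>u\}}-I_{\{w<-u\}})\,du$. The two sets in the integrand are disjoint, and intersecting with a fixed set does not increase the VC dimension. So it suffices to take $w=1$ and $M=1$.

Then (a) is the classical chaining bound [4, Section 3]. For (b), put $d_F=|P_n(F)-P(F)|$ and
$$W=\max_F\frac{d_F}{\max(P_n(F),P(F))^{1/2}},$$
with $0/0=0$. The relative deviation inequalities of Vapnik and Chervonenkis [4, Section 5.1] bound the probability of $\{W>u\}$ by $8(2n+1)^ve^{-nu^2/4}$. Hence $EW^2\le cv\log(2n)/n$. From $d_F^2\le W^2(P(F)+d_F)$ we get
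$$d_F\le W\sqrt{P(F)}+W^2\le\theta P(F)+2W^2/\theta,$$
which proves (b). □
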